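# Active Local Model Reconstruction in Convex Federated Learning: A Near-Minimax Attack and a Worst-Case Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a malicious server can send a client any model and observe the outcome of her local training. Recent attribute inference attacks use this power to approximate the client's optimal local model, but come without guarantees. We determine how well this can be done for convex $L$-smooth losses. The client runs $K\ge2$ steps of SGD with a fixed step size $\eta\le 1/L$, on independently drawn batches with gradient variance at most $\sigma^2$. Her optimum lies within distance $R\ge\eta\sigma\sqrt K$ of the initial model. In the worst case over datasets of any size and dimension, the smallest excess training loss that an adversary can reach in $T\ge2$ rounds has order

$$\min\Big\{L,\frac1{\eta K}\Big\}\frac{R^2}{T^2}+\frac{\sigma R}{\sqrt{KT}}+\eta\sigma^2\min\{1,\eta LK\},$$

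capped at the trivial value $LR^2$, up to a factor $\log(2+\eta LK)$ in the last term. That term does not decrease with $T$. To prove that it is unavoidable, we construct for each $T$ two datasets whose optimal models are $\Omega(\eta\sigma\sqrt K)$ apart and which, with probability arbitrarily close to one, give exactly the same replies to all $T$ adaptive queries. Hence, in the worst case, no server-side procedure removes the bias of fixed-step local SGD.

## 1 Introduction

FL lets clients train a common model while their data stay on their devices (McMahan et al. 2017). The exchanged messages can still expose those data. Diana et al. (2025) showed that, in regression tasks, sensitive attributes can be inferred accurately from a client's *optimal local model*, the minimizer of her own training loss. Their attack first reconstructs this model. It then selects, for each record, the attribute value that the model fits best.

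The first step is the difficult one. Their guarantees for it concern least squares. For other models they propose an active attack, in which the adversary forges the models sent to the client and runs Adam on her updates. This attack performs well in experiments, and they suggest that an active adversary may be able to reconstruct the local model of any client.

Three questions remain. How many forged messages are needed? Does more local training help the adversary or the client? Can an adversary with enough rounds get arbitrarily close to the local optimum? These questions do not reduce to standard stochastic optimization. The adversary picks the starting point of a local run and sees its endpoint, but he never observes a gradient and cannot change the step size.

We answer them for smooth convex losses, in the worst case over datasets. Our contributions are the following.

- We characterize the minimax reconstruction error for $K\ge2$ local steps, $\eta\le1/L$ and $\eta\sigma\sqrt K\le R$. The bounds match up to absolute constants when $\eta LK\le1$, and up to a logarithm in one term otherwise (Sec. 3).
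- We give an attack that attains the upper bound at the client's own step size (Sec. 4.1).
- We prove an error floor for every adversary, including randomized and computationally unbounded ones (Sec. 4.2). It appears with two local steps, whereas there is none with one. The hard datasets are strongly convex, and their size and dimension grow polynomially with $K$ and $T$.

The third result is the main one. Constant-step SGD is known to be biased. We show that its input–output behavior may not contain the information needed to correct the bias.

## 2 Preliminaries

### 2.1 Federated Learning

The targeted client holds $n$ batches with losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. Her local loss is $f=\frac1n\sum_if_i$, and $\theta^*$ denotes a minimizer. The class $\mathcal D(L,\sigma,R)$ contains all datasets, of any size and dimension, such that:

1. every $f_i$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz;
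2. $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for every $\theta$;
3. $\|\theta^*\|\le R$, where we place the initial model at the origin.

On receiving a model $x$, the client sets $x_0=x$ and computes

$$x_{k+1}=x_k-\eta\nabla f_{i_k}(x_k),\qquad k=0,\dots,K-1,\tag{1}$$

with independent uniform indices $i_k$. She replies with $y=x_K$. We assume $\eta\le1/L$ throughout and write

$$\tau=\eta K,\qquad \Lambda=\min\{L,1/\tau\},\qquad r=\eta\sigma\sqrt K .$$

Here $r$ is the size of the noise accumulated in one round, and $\Lambda r^2=\eta\sigma^2\min\{1,\eta LK\}$.

### 2.2 Threat Model

The adversary is active. In each of $T$ rounds he sends the client a model of his choice, which may depend on earlier replies and on his own randomness. He then outputs an estimate $\hat\theta$. He knows $d,\eta,K,L,\sigma,R$ and has unlimited computing power. He does not see the intermediate iterates and cannot alter (1).

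We measure his error by the excess training loss, since training loss is what controls the accuracy of model-based attribute inference (Diana et al. 2025, Prop. 1). The minimax error is

$$\mathcal E(T)=\inf_{\text{adversary}}\ \sup_{\mathcal D(L,\sigma,R)}\ \mathbb E\big[f(\hat\theta)-\min f\big].$$

### 2.3 Local Model Reconstruction

**Existing attacks.** Driouich et al. (2022) and Diana et al. (2025) reconstruct least squares models from eavesdropped messages, using the fact that the update is affine, and treat other models heuristically. Another line of active attacks recovers samples by exploiting a particular architecture. For instance, Diana et al. (2026) do so from full-batch gradients.

**Existing guarantees for server optimizers.** An active adversary is in effect a server optimizer (Reddi et al. 2021; Douillard et al. 2023) with a single client. The update $x-y$ need not be the gradient of any function (Charles and Rush 2022). Even so, Khaled et al. (2025) prove that Nesterov momentum at the server accelerates local SGD on convex losses, and we do not claim this acceleration effect as new. Their rates, like those of Yuan and Ma (2020), are upper bounds in which the local step size is tuned to the number of rounds. An adversary cannot do this tuning.

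**Existing lower bounds.** The closest result to our floor is due to Glasgow, Yuan, and Ma (2022). They show that the iterate bias of SGD makes the drift term of FedAvg (Woodworth et al. 2020) unavoidable for that algorithm. This leaves open whether a better server could estimate the bias and subtract it. Richardson–Romberg extrapolation reduces the bias for smoother losses, but requires two step sizes (Dieuleveut, Durmus, and Bach 2020). The lower bounds of Woodworth et al. (2021) cover all algorithms, but they allow arbitrary local computation and vanish as $T$ grows.

## 3 Guarantees for Active Reconstruction

For $\gamma>0$, let $f^{\gamma}(x)=\min_u\{f(u)+\|x-u\|^2/(2\gamma)\}$ be the Moreau envelope of $f$. It is convex and $1/\gamma$-smooth. It is at most $f$, has the same minimum and minimizers, and decreases with $\gamma$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $K\ge2$, $T\ge2$, $\eta\le1/L$ and $r\le R$,*

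$$\mathcal E(T)\ \ge\ c\,\min\Big\{LR^2,\ \frac{\Lambda R^2}{T^2}+\frac{\sigma R}{\sqrt{KT}}+\eta\sigma^2\min\{1,\eta LK\}\Big\},\tag{2}$$

$$\mathcal E(T)\ \le\ C\,\min\Big\{LR^2,\ \frac{\Lambda R^2}{T^2}+\frac{\sigma R}{\sqrt{KT}}+\eta\sigma^2\log(1+\eta LK)\Big\}.\tag{3}$$

*If the error is measured by $f^\tau(\hat\theta)-\min f$, the minimax error equals the right side of (2) up to absolute constants.*

The proof is in Appendix A.3.

The first two terms show that local training helps the adversary. Without noise he needs $\Theta(R\sqrt{\Lambda/\epsilon})$ rounds to reach a small error $\epsilon$. At $\eta=1/L$, this is $\sqrt K$ times fewer than with one local step.

The third term works for the client. With $K=1$, a reply reveals a stochastic gradient, and the error $O(LR^2/T^2+\sigma R/\sqrt T)$ tends to zero (Lan 2012). With $K\ge2$ there is a floor, which grows linearly in $K$ until $K\approx1/(\eta L)$.

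If the total number of steps $KT$ is held fixed, no term decreases with $K$. This agrees qualitatively with the experiment in which Diana et al. (2025) increase the number of local epochs while reducing the number of rounds. That experiment uses a nonconvex model and is not covered by the theorem.

## 4 Reconstructing the Local Model in FL

### 4.1 Active Approach

Algorithm 1 applies momentum to the client's updates. The momentum is capped so that errors do not keep accumulating, as in the intermediate gradient methods of Devolder, Glineur, and Nesterov (2013).

> **Algorithm 1: Reconstruction by an active adversary**
>
> **Input:** $T'=T-1$, a step $h>0$, and a cap $s\in[1,T']$.
>
> 1. Set $w_0=z_0=0$ and $\omega_t=\min\{1+t/2,\ s\}$.
> 2. For $t=0,\dots,T'-1$:
>    - send $x^t=w_t+(z_t-w_t)/\omega_t$ and receive $y^t$;
>    - set $g_t=(x^t-y^t)/\tau$, $\ w_{t+1}=x^t-hg_t$, $\ z_{t+1}=z_t-\frac12h\omega_tg_t$.
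> 3. Let $\bar w$ be the average of $w_1,\dots,w_{T'}$ with weights proportional to $c_t=\omega_{t-1}^2-\omega_t(\omega_t-1)$ for $t<T'$ and $c_{T'}=\omega_{T'-1}^2$.
> 4. If $L\tau\le1/8$, return $\bar w$. Otherwise send $\bar w$ and return the reply.

If $L\tau>1/8$, we take $h=\tau$. Otherwise we allow any $h\in[12L\tau^2,\,1/(4L)]$. Within these ranges, we choose $h$ and $s$ so that $hs$ is as close as possible to $R\sqrt{2K}/(\sigma\sqrt{T'})$, and as large as possible if $\sigma=0$.

**Theorem 2.** *Let $f$ be convex and $L$-smooth with $\|\theta^*\|\le R$, and let $\eta\le1/L$ and $T\ge2$. Suppose that, given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. Then Algorithm 1 satisfies*

$$\mathbb Ef(\hat\theta)-\min f\le C\Big(\frac{\Lambda R^2}{T^2}+\frac{\sigma R}{\sqrt{KT}}+\eta\sigma^2\log(1+\eta LK)\Big).$$

*Moreover, $\mathbb Ef^\tau(\bar w)-\min f$ obeys the same bound with last term $\Lambda r^2$.*

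The proof is in Appendix A.1. It does not use convexity or smoothness of the individual batches.

### 4.2 Limits of Every Approach

**Theorem 3.** *Let $K\ge2$, $\eta\le1/L$, $\sigma>0$, $T\ge1$ and $\delta\in(0,1/2]$. There exist $n$ and $d$, polynomial in $K$, $T$ and $1/\delta$, and a random pair of datasets $(D,D')$ with the following properties.*

1. *All batch losses are $\Lambda$-smooth and $\Lambda/200$-strongly convex. In both datasets the gradient variance equals $\sigma^2$ everywhere.*
2. *The losses of $D$ are quadratic, and $D$ has minimizer $0$. The minimizer $\theta'$ of $D'$ satisfies $cr\le\|\theta'\|\le r$.*
3. *Run any $T$-round adversary against $D$ and against $D'$, with the same internal randomness and the same batch indices. With probability at least $1-\delta$, all replies are identical in the two runs.*

*Consequently, every adversary has expected excess loss at least $c'\Lambda r^2$ on one of these datasets. The constants $c,c'>0$ are absolute.*

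The proof is in Appendix A.2.

The theorem also limits honest training. If $M$ clients hold the same dataset, $T$ rounds of FL amount to $MT$ queries. Hence every server optimizer on top of (1) has worst-case error $\Omega(\Lambda r^2)$, for any number of clients and rounds, even if it sees each update separately.

**Toy Example Illustration.** Suppose that the client visits two batches $f_i(\theta)=(\theta-b_i)^2/2$ in a *fixed* order. Her reply is

$$(1-\eta)^2x+\eta\big((1-\eta)b_1+b_2\big).$$

The datasets $(0,0)$ and $(1,\eta-1)$ give the same reply to every $x$, although their minimizers are $0$ and $\eta/2$. The second step erases what the first one did.

Random sampling destroys this example. For any quadratic loss with Hessian $H$, the mean reply is $\theta^*+(I-\eta H)^K(x-\theta^*)$, whose fixed points are the minimizers. Moreover, under random sampling all steps follow the same rule, and the adversary can choose any starting point, including one that normally occurs in the middle of a run.

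Our construction lets the sampling noise keep time. Each batch pushes the iterate along its own secret direction, so the number of directions switched on equals the number of steps taken. The loss reads this count. It applies a force early in the run and cancels it later.

The adversary sees only sums of $K$ secret directions, so he cannot set the count to an intermediate value by splitting a sum. He can send a fraction of a sum, but a second statistic detects this and turns the force off. Smoothness requires that it turn off gradually. We make the force radial, which keeps the cancellation exact in the transition region too.

## 5 Discussion and Conclusions

For smooth convex losses, active reconstruction has three limits: the speed of optimization, the sampling noise, and a floor caused by the hidden intermediate iterates. Algorithm 1 reaches all three, up to a logarithm in the floor when $\eta LK$ is large. We do not know whether this logarithm is necessary.

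The floor is a worst-case statement about reconstruction. It is not a privacy guarantee for a given dataset or for its attributes. It also depends on the client controlling her step size, since a server that can shrink $\eta$ can shrink the floor.

Our hard datasets are large enough that, with high probability, no batch is drawn twice during the attack. Whether a floor persists over many randomly shuffled epochs on a small dataset remains open. Our upper bound does not cover nonconvex losses, and we have not evaluated Algorithm 1 experimentally.

## A Theoretical Results

### A.1 Proof of Theorem 2

Let $\nu^2=\sigma^2/K$, so that $\eta\sigma^2=\tau\nu^2$ and $r=\tau\nu$. Write $G(x)=x-\eta\nabla f(x)$ and $x_{k+1}=G(x_k)-\eta\xi_k$, where $\xi_k$ is the gradient noise.

For $\eta\le1/L$, the map $G$ is nonexpansive. It also satisfies, for all $x$ and $u$ (Beck and Teboulle 2009),

$$f(G(x))\le f(u)+\frac{\|x-u\|^2-\|G(x)-u\|^2}{2\eta}.$$

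In particular, $f(G(x))\le f(x)$. The noise adds at most $L\eta^2\sigma^2/2$ to the expected loss and at most $\eta^2\sigma^2$ to the expected squared distance. Hence, for any $u$ determined before step $k$,

$$\mathbb Ef(x_{k+1})\le \mathbb Ef(u)+\frac{\mathbb E\|x_k-u\|^2-\mathbb E\|x_{k+1}-u\|^2}{2\eta}+\eta\sigma^2.\tag{4}$$

**Lemma 4.** *Fix $x$ and $u$. Let $y$ be the reply to $x$, and let $g=(x-y)/\tau$. Then*

$$\mathbb E\Phi(x-hg)\le\Phi(u)+\mathbb E\langle g,x-u\rangle-\frac h4\mathbb E\|g\|^2+2h\nu^2\tag{5}$$

*in each of the following cases:*

- *(a) $\Phi=f^{\tau/2}$ and $h=\tau$;*
- *(b) $\Phi=f$, $L\tau\le1/8$ and $12L\tau^2\le h\le1/(4L)$.*

*Proof.* (a) We use the envelope as a potential, following Davis and Drusvyatskiy (2019). If $p$ attains the minimum that defines $\Phi(x)$, then

$$\Phi(G(x))\le f(G(p))+\|G(x)-G(p)\|^2/\tau\le\Phi(x).$$

Since $\Phi$ is $2/\tau$-smooth, each step increases $\mathbb E\Phi$ by at most $\eta^2\sigma^2/\tau$. Thus $\mathbb E\Phi(y)\le\mathbb Ef(x_k)+\tau\nu^2$ for every $k\le K$. Average over $k=1,\dots,K$ and telescope (4). For every fixed $u'$ this gives

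$$\mathbb E\Phi(y)\le f(u')+\mathbb E\langle g,x-u'\rangle-\frac\tau2\mathbb E\|g\|^2+2\tau\nu^2 .$$

Choose $u'$ with $f(u')=\Phi(u)-\|u-u'\|^2/\tau$. The inequality $\langle g,u-u'\rangle-\|u-u'\|^2/\tau\le\tau\|g\|^2/4$ then gives (5).

(b) Let $w=x-hg$ and $\bar\xi=\frac1K\sum_{k<K}\xi_k$. Then $\frac1K\sum_{k<K}\nabla f(x_k)=g-\bar\xi$, with $\mathbb E\bar\xi=0$ and $\mathbb E\|\bar\xi\|^2\le\nu^2$. Smoothness and convexity give

$$f(w)\le f(u)+\langle\nabla f(x_k),w-u\rangle+Lh^2\|g\|^2+L\|x_k-x\|^2 .$$

Average over $k<K$, and use $\langle\bar\xi,g\rangle\le\|g\|^2/4+\|\bar\xi\|^2$ and $Lh\le1/4$. With $\mu^2=\max_k\mathbb E\|x_k-x\|^2$, we obtain

$$\mathbb Ef(w)\le f(u)+\mathbb E\langle g,x-u\rangle-\frac h2\mathbb E\|g\|^2+h\nu^2+L\mu^2 .$$

It remains to bound $\mu$. We have

$$x_k-x=-k\eta g-\eta\sum_{j<K}\Big(\mathbf 1_{j<k}-\frac kK\Big)\big(\nabla f(x_j)-\nabla f(x)+\xi_j\big),$$

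because the coefficients in the sum add up to zero. Each has absolute value at most one, so

$$\mu\le\tau(\mathbb E\|g\|^2)^{1/2}+\tau L\mu+\tau\nu.$$

Since $L\tau\le1/8$, it follows that $L\mu^2\le3L\tau^2(\mathbb E\|g\|^2+\nu^2)\le\frac h4(\mathbb E\|g\|^2+\nu^2)$. ∎

**Lemma 5.** *The reply $y$ to $x$ satisfies $\mathbb Ef(y)\le f^\tau(x)+\eta\sigma^2\big(1+2\log(1+L\tau)\big)$.*

*Proof.* We adapt the suffix argument of Shamir and Zhang (2013). Let $\phi_k=\mathbb Ef(x_k)$, and let $S_j$ be the mean of $\phi_{K-j+1},\dots,\phi_K$. Telescoping (4) and minimizing over $u$ gives $S_K\le f^\tau(x)+\eta\sigma^2$.

Taking $u=x_{K-j}$ in (4) gives $S_j-\phi_{K-j}\le\eta\sigma^2$. The bound $\phi_{k+1}\le\phi_k+L\eta^2\sigma^2/2$ gives $S_j-\phi_{K-j}\le jL\eta^2\sigma^2$. Therefore

$$S_j-S_{j+1}=\frac{S_j-\phi_{K-j}}{j+1}\le\eta\sigma^2\min\{1/j,\ \eta L\}\le\frac{2\eta\sigma^2}{j+1/(\eta L)} .$$

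Sum over $1\le j<K$ and use $S_1=\mathbb Ef(y)$. ∎

*Proof of Theorem 2.* Use case (a) of Lemma 4 if $L\tau>1/8$, and case (b) otherwise. Put $\Delta_t=\mathbb E\Phi(w_t)-\min f$ and $Z_t=\mathbb E\|z_t-\theta^*\|^2$.

Apply (5), conditionally on the past, with $u=w_t+(\theta^*-w_t)/\omega_t$. Then $x^t-u=(z_t-\theta^*)/\omega_t$. Bound $\Phi(u)$ by convexity and multiply by $h\omega_t^2$:

$$h\omega_t^2\Delta_{t+1}+Z_{t+1}\le h\omega_t(\omega_t-1)\Delta_t+Z_t+2h^2\omega_t^2\nu^2 .\tag{6}$$

The weights $c_t$ are nonnegative because $1\le\omega_t\le\omega_{t-1}+1/2$. Since $\omega_0=1$, they sum to $W=\sum_{t<T'}\omega_t$. Also $W\ge sT'/4$, because $\omega_t\ge s(t+2)/(2T')$ for $t<T'$. Sum (6), and use $\sum_t\omega_t^2\le sW$ and the convexity of $\Phi$:

$$\mathbb E\Phi(\bar w)-\min f\le\frac{4R^2}{hsT'}+2hs\nu^2 .$$

The product $hs$ ranges over an interval $[A_-,A_+]$. This is $[\tau,\tau T']$ in case (a) and $[12L\tau^2,\,T'/(4L)]$ in case (b). Our choice of $hs$ minimizes the right side over the interval, so

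$$\mathbb E\Phi(\bar w)-\min f\le\frac{4R^2}{A_+T'}+\frac{6R\nu}{\sqrt{T'}}+2A_-\nu^2\le\frac{32\Lambda R^2}{T'^2}+\frac{6\sigma R}{\sqrt{KT'}}+24\Lambda r^2 .$$

In case (a) we used $1/\tau\le8\Lambda$. Since $f^\tau\le\Phi$ and $T'\ge T/2$, the claim about $f^\tau(\bar w)$ follows.

For the claim about $f$, note that $\min\{1,L\tau\}\le2\log(1+L\tau)$. This settles case (b). In case (a), apply Lemma 5 to the last round and use $1\le9\log(1+L\tau)$. ∎

### A.2 Proof of Theorem 3

Rescaling lengths by a constant and losses by its square changes neither $\eta$ nor $L$. We may therefore assume $\eta\sigma=1$, so that $r=\sqrt K$. Set

$$\lambda=\Lambda/100,\qquad a=1-\eta\lambda,\qquad m=\lceil(KT)^2/\delta\rceil,\qquad\varepsilon=\min\{10^{-3},m^{-1/2}\}.$$

Then $a^K\ge0.99$. Take $d=T+\lceil32KmT/(\delta\varepsilon^2)\rceil$.

**Step 1: the datasets.** Fix a vector $e$ of norm $\sqrt K/20$. Let $v_1,\dots,v_m$ be a uniformly random orthonormal family in $e^\perp$. Write $x[i]=\langle v_i,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to all the $v_i$. Hidden random directions, combined with losses that ignore small coordinates, are a standard device in oracle lower bounds (Woodworth and Srebro 2016).

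Each dataset has $n=2m$ batches, indexed by $i\le m$ and $b\in\{\pm1\}$:

$$D:\quad\frac\lambda2\|x\|^2-b\sigma x[i],\qquad\qquad D':\quad\frac\lambda2\|x\|^2-b\sigma x[i]+V(x).$$

The gradient variance is $\sigma^2$ in both. A step on $D'$ is

$$x_{k+1}=ax_k-\eta\nabla V(x_k)+b_kv_{i_k},\tag{7}$$

and a step on $D$ is the same with $V=0$.

**Step 2: the function $V$.** Let $p_0=1/100$. Fix smooth functions with values in $[0,1]$ as follows.

| Function | Equals $1$ for | Equals $0$ for |
|---|---|---|
| $\psi(u)$ | $\lvert u\rvert\ge1/2$ | $\lvert u\rvert\le1/4$ |
| $\varphi(u)$ | $\lvert u\rvert\le0.6$ | $\lvert u\rvert\ge0.9$ |
| $\beta(u)$ | $u\le p_0/2$ | $u\ge p_0$ |
| $\zeta(u)$ | $u\le5$ | $u\ge6$ |

The count and the second statistic are

$$\kappa(x)=\sum_i\psi(x[i]),\qquad Q(z)=\|z_\perp-e\|^2+\sum_i\big(|z[i]|-\varepsilon\big)_+^2\,\varphi(z[i]).$$

There is an absolute $\gamma_0\in(0,1/2]$ such that, for all $\varrho\in[0,\gamma_0]$, the map $p\mapsto p(1+\varrho\beta(p))^2$ has derivative at least $1/2$ on $[0,\infty)$. This map is a diffeomorphism of $[0,\infty)$, and it is the identity on $[p_0,\infty)$. We can therefore define smooth functions $B$ and $A$ by

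$$B\big(\varrho,\ p(1+\varrho\beta(p))^2\big)=\frac{\beta(p)}{1+\varrho\beta(p)},\qquad A(\varrho,q)=\int_q^\infty B(\varrho,u)\,du .$$

Both vanish when their second argument is at least $p_0$.

Let $\gamma=\gamma_1\lambda\tau$, where $\gamma_1\le\gamma_0$ is a small absolute constant chosen below. Let $\vartheta(u)=u(1-u)_+^4$ and $\rho(k)=\gamma\vartheta(k/K)$ for real $k\ge0$. Then $0\le\rho\le\gamma_0$, $\rho(0)=0$, and $\rho(k)=0$ for $k\ge K$. Writing $\kappa$ for $\kappa(x)$, define

$$V(x)=\frac{a^{2\kappa+1}}{2\eta}\;K\big[\rho(\kappa+1)-\rho(\kappa)\big]\;A\Big(\rho(\kappa),\frac{Q(a^{-\kappa}x)}K\Big)\;\zeta\Big(\frac{\|x\|^2}K\Big).$$

We record two consequences of this formula. First,

$$\nabla V(x)=0\quad\text{if }\ \kappa(x)\ge K,\ \text{ or }\ Q(a^{-\kappa(x)}x)\ge p_0K,\ \text{ or }\ \|x\|^2\ge6K.\tag{8}$$

In each case, one factor vanishes together with its gradient.

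Second, suppose that $\kappa\equiv k$ near $x$ and that $\|x\|^2<5K$. Then, with $z=a^{-k}x$,

$$-\eta\nabla V(x)=a^{k+1}\big[\rho(k+1)-\rho(k)\big]\,B\Big(\rho(k),\frac{Q(z)}K\Big)\,\frac{\nabla Q(z)}2.\tag{9}$$

**Step 3: smoothness and minimizers.** Call a function on the ball $\|x\|\le3\sqrt K$ *tame* if it is $O(1)$, its gradient is $O(K^{-1/2})$, and its gradient is $O(1/K)$-Lipschitz. All implied constants are absolute. By the chain rule, a function of a fixed number of tame functions is tame, provided it has bounded derivatives up to order two.

The function $\|x\|^2/K$ is tame. The gradients of $\kappa$ and $Q$ are $O(1)$-Lipschitz, because their summands act on orthogonal coordinates. At the origin, $\kappa$ and $\nabla\kappa$ vanish, while $Q=O(K)$ and $\nabla Q=O(\sqrt K)$. Hence $\kappa/K$ is tame. Since $K|\log a|=O(1)$, the functions $a^{-\kappa}$ and $a^{2\kappa+1}$ are tame too.

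It follows that the map $x\mapsto a^{-\kappa(x)}x$ has size $O(\sqrt K)$, and that its Jacobian is $O(1)$ and $O(K^{-1/2})$-Lipschitz. So $Q(a^{-\kappa}x)/K$ is tame. Finally,

$$K[\rho(\kappa+1)-\rho(\kappa)]=\gamma\int_0^1\vartheta'\Big(\frac{\kappa+u}K\Big)\,du$$

is $\gamma$ times a tame function, since $\vartheta$ has three bounded continuous derivatives on $[0,\infty)$.

Thus $V$ is $\gamma/\eta$ times a tame function supported strictly inside the ball. Its gradient is therefore $O(\gamma/\tau)=O(\gamma_1\lambda)$-Lipschitz on $\mathbb R^d$. Choose $\gamma_1$ so that this constant is at most $\lambda/2$. Every batch loss is then $\lambda/2$-strongly convex and $3\lambda/2$-smooth, which proves property 1.

At the origin, $Q/K=1/400\le p_0/2$ and $\nabla Q/2=-e$. So (9) gives $\nabla V(0)=a\rho(1)e/\eta$. Since $K\ge2$, we have $\gamma/(16K)\le\rho(1)\le\gamma/K$, and hence

$$\gamma_1\lambda\sqrt K/324\le\|\nabla V(0)\|\le\gamma_1\lambda\sqrt K/20 .$$

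The norm of $\theta'$ lies between $2\|\nabla V(0)\|/(3\lambda)$ and $2\|\nabla V(0)\|/\lambda$. This proves property 2.

**Step 4: the queries that the adversary can form.** Run the adversary against $D$. Let $(i_{t,j},b_{t,j})$ be the batch drawn at step $j$ of round $t$, for $t=1,\dots,T$. With probability at least $1-\delta/2$, all $KT$ indices $i_{t,j}$ are distinct. Condition on such draws and on the adversary's randomness.

The reply to the query $x^t$ is $a^Kx^t+N_t$, where

$$N_t=\sum_{j<K}a^{K-1-j}\,b_{t,j}\,v_{i_{t,j}} .$$

So $x^t$ is a function of $N_1,\dots,N_{t-1}$. Decompose it as

$$x^t=\alpha_0e+\sum_{1\le u<t}\alpha_uN_u+x'',$$

where $x''$ is orthogonal to $e,N_1,\dots,N_{t-1}$.

Given $N_1,\dots,N_{t-1}$, the law of $(v_i)$ is invariant under orthogonal maps that fix these vectors and $e$. The conditional expectation of $x''[i]^2$ is therefore at most $\|x^t\|^2/(d-T)$. Apply Markov's inequality and a union bound over $i$ and $t$. With probability at least $1-\delta/2$, every query satisfies

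$$\|x^t\|\ge4\sqrt K\qquad\text{or}\qquad|x''[i]|\le\varepsilon\ \text{ for all }i.\tag{10}$$

We show next that a query satisfying (10) receives the same reply from $D'$ as from $D$. Property 3 then follows by induction on $t$.

**Step 5: the replies coincide.** Fix such a query $x$, and write $(i_j,b_j)$ for the batches of the current round. The iterates on $D$ are

$$X_k=a^kx+\sum_{j<k}a^{k-1-j}b_jv_{i_j}.$$

If $\nabla V(X_k)=0$ for all $k<K$, then these are also the iterates on $D'$.

*Case 1: $\|x\|\ge4\sqrt K$.* Then $\|X_k\|\ge2.96\sqrt K$, and (8) applies.

In the remaining cases, $|x''[i]|\le\varepsilon$ for all $i$. In particular, $|x[i]|\le\varepsilon$ for every index not drawn in an earlier round. This includes $i_0,\dots,i_{K-1}$.

*Case 2: $|\alpha_u|\ge0.124$ for some $u\ge1$.* Consider the $K$ coordinates drawn in round $u$. In every $X_k$, their absolute values lie in $[0.97|\alpha_u|,\ 1.01|\alpha_u|]$.

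If $\kappa(X_k)\ge K$, then (8) applies. Otherwise one of these coordinates is below $1/2$ in absolute value, so $|\alpha_u|<0.52$. We also have $1\le a^{-\kappa(X_k)}\le1/0.99$. The same $K$ coordinates of $a^{-\kappa(X_k)}X_k$ then have absolute values in $[0.12,0.54]$. Each contributes at least $0.119^2>p_0$ to $Q$, so (8) applies again.

*Case 3: $|\alpha_u|<0.124$ for all $u\ge1$.* Then $|x[i]|\le1/8$ for every $i$. Define

$$Y=x_\perp-e+\sum_i\operatorname{sign}(x[i])\big(|x[i]|-\varepsilon\big)_+v_i,\qquad p=\|Y\|^2/K .$$

Note that $Y[i_j]=0$ for all $j$. We claim that the iterates on $D'$ are $x_k=a^kz_k$, where

$$z_k=x+\rho(k)\beta(p)Y+\sum_{j<k}a^{-(j+1)}b_jv_{i_j}.\tag{11}$$

This holds for $k=0$. Assume that it holds for some $k<K$.

The $k$ coordinates already drawn exceed $0.9$ in absolute value, in both $z_k$ and $x_k$. All other coordinates are below $1/4$ in absolute value. Hence $\kappa\equiv k$ near $x_k$.

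The drawn coordinates contribute nothing to $Q(z_k)$ or to its gradient. In the other directions, adding $\rho(k)\beta(p)Y$ multiplies both $x_\perp-e$ and each excess $(|x[i]|-\varepsilon)_+$ by $1+\rho(k)\beta(p)$. Therefore

$$\frac{\nabla Q(z_k)}2=\big(1+\rho(k)\beta(p)\big)Y,\qquad\frac{Q(z_k)}K=p\big(1+\rho(k)\beta(p)\big)^2 .$$

If $p\ge p_0$, then $\beta(p)=0$, and $\nabla V(x_k)=0$ by (8).

If $p<p_0$, then $\|x\|\le\|Y\|+\|e\|+\varepsilon\sqrt m\le0.15\sqrt K+1$. It follows from (11) that $\|x_k\|\le\|z_k\|<2\sqrt K$. So (9) applies, and its factor $B$ equals $\beta(p)/(1+\rho(k)\beta(p))$.

In both situations,

$$-\eta\nabla V(x_k)=a^{k+1}\big[\rho(k+1)-\rho(k)\big]\beta(p)Y .$$

Substituting this in (7) proves (11) for $k+1$. Since $\rho(K)=0$, we conclude that $x_K=X_K$. This proves property 3.

**Step 6: the error.** When the replies coincide, the adversary outputs the same $\hat\theta$ in both runs. By strong convexity, his two excess losses add up to at least

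$$\frac\lambda2\|\hat\theta\|^2+\frac\lambda4\|\hat\theta-\theta'\|^2\ge\frac\lambda6\|\theta'\|^2\ge\frac{\lambda c^2r^2}6 .$$

This event has probability at least $1/2$. Averaging over the random pair, we find a fixed dataset on which his expected excess loss is at least $\lambda c^2r^2/24$. ∎

### A.3 Proof of Theorem 1

Returning the origin gives error at most $LR^2/2$. Together with Theorem 2, this proves the upper bounds. For (2), it suffices to establish the three terms separately. The first two use standard hard instances.

**First term.** We use the following result of Novoselov et al. (2026, Lemma A.9), whose deterministic version goes back to Nemirovsky (1992).

> For all $T\ge1$ and $L',R>0$, there is a distribution over convex $L'$-smooth quadratics $F$, with minimum zero and a unique minimizer of norm $R$, such that every randomized algorithm making $T$ adaptive gradient queries has $\mathbb EF(\hat\theta)\ge L'R^2/(288T^2)$.

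Take $L'=\Lambda/2$, and let $S$ be the Hessian of $F$. Give the client a single batch: the quadratic $f$ with minimum zero, the same minimizer as $F$, and Hessian

$$H=\big(I-(I-\tau S)^{1/K}\big)/\eta .$$

For $u\in[0,1/2]$ we have $u\le K(1-(1-u)^{1/K})\le2u$. Hence $S\preceq H\preceq2S$, so $f$ is $\Lambda$-smooth and $f\ge F$.

Since $(I-\eta H)^K=I-\tau S$, the reply to $x$ is exactly $x-\tau\nabla F(x)$. The adversary is thus a gradient algorithm for $F$, and his worst-case error is at least $\Lambda R^2/(576T^2)$.

**Second term.** Assume $\sigma>0$. Let $\bar\alpha=\min\{1/(4\sqrt{KT}),\,LR/\sigma\}$. Pick a rational $\alpha\in[\bar\alpha/2,\bar\alpha]$, and set $\lambda=\alpha\sigma/R\le L$.

In dimension one, use the batch losses $\lambda\theta^2/2-b\sigma\theta$ with $b=\pm1$. Let the fraction of batches with $b=1$ be $(1+\alpha)/2$ in one dataset and $(1-\alpha)/2$ in the other. The variance is at most $\sigma^2$, and the minimizers are $\pm R$. At every point, the two excess losses add up to at least $\lambda R^2$.

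The adversary's view is a function of his randomness and the $KT$ sampled signs. The Kullback–Leibler divergence between the two laws of these signs is at most $3KT\alpha^2\le3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. On one of the datasets, his expected error is therefore at least

$$\frac{\lambda R^2}3\ge\frac1{24}\min\Big\{\frac{\sigma R}{\sqrt{KT}},\ LR^2\Big\}.$$

**Third term.** Since $r\le R$, the datasets of Theorem 3 belong to $\mathcal D(L,\sigma,R)$. They give the lower bound $c'\Lambda r^2$. This completes the proof of (2).

**The envelope criterion.** All three families above are $1/\tau$-smooth. For the second, this follows from $\lambda\le r/(4\tau R)$.

Let $f$ be convex and $1/\tau$-smooth, and let $p$ attain the minimum that defines $f^\tau(x)$. Then $\nabla f(p)=(x-p)/\tau$, so

$$f(x)\le f(p)+\frac{3\|x-p\|^2}{2\tau}.$$

Hence $f(x)-\min f\le3\,(f^\tau(x)-\min f)$. The three lower bounds therefore hold for $f^\tau$ as well, and they match the second bound of Theorem 2. ∎
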